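# Localness versus conditioning: a sharp trade-off for wavelet bases in high spatial dimension

Claude

*Autonomous unpublished manuscript*

*Abstract*— **There are wavelet bases of $L_2(\mathbb R^n)$ whose localness, the total volume of the supports of the mother wavelets, stays bounded as $n$ grows. We determine what this costs in stability. Fix $\alpha>0$, and let $M$ exceed a constant independent of $n$. Among dyadic wavelet Riesz bases with $L_2$ condition number at most 2 and localness at most $M$, the least condition number for the Sobolev seminorm of order $\alpha$ has the exact order $(1+n/\log M)^{\alpha/2}$. Dimension-free condition numbers therefore force exponentially large supports. A similar law holds for each fixed $p\ne2$ in $[1,\infty]$. Among orthonormal wavelet bases whose projection onto one wavelet level has $L_p$ norm at most $M$, the least Sobolev condition number has the exact order $(1+n/\log M)^{\alpha\theta}$, where $\theta=\pi^{-1}\arcsin|1-2/p|$. The lower bounds require no smoothness, decay or multiresolution structure. The bases that attain them have a finite but large number of complex-valued mother wavelets.**

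*Index Terms*— **multidimensional wavelets, localness, Riesz bases, condition numbers, performance, dimension-free estimates.**

## I. Introduction

A finite set $\Psi\subset L_2(\mathbb R^n)$ of mother wavelets generates the dyadic wavelet system

$$X(\Psi):=\{\psi_{j,k}:=2^{jn/2}\psi(2^j\cdot-k):\ \psi\in\Psi,\ j\in\mathbb Z,\ k\in\mathbb Z^n\}.$$

Hur and Ron [1] asked how such systems scale with $n$. They measured localness by

$$\mathrm{vol}(\Psi):=\sum_{\psi\in\Psi}\mathrm{vol}(\operatorname{supp}\psi).$$

For tensor products of Daubechies wavelets this number is exponential in $n$. The L-CAMP frames of [1] reach the performance grades 2, 3 and 4 with at most linear growth. The later Riesz bases of [2] have $s$ vanishing moments and $\mathrm{vol}(\Psi)<s+1$ in every dimension. Accordingly, [1] attributes the exponential growth to the tensor-product method and not to the problem itself.

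A performance grade records for which $\alpha$ the wavelet coefficients characterize Sobolev smoothness. It says nothing about the constants in the characterization. We track those constants. Put

$$|f|_\alpha^2:=(2\pi)^{-n}\int|\xi|^{2\alpha}|\widehat f(\xi)|^2d\xi,\qquad \|T_\Psi^*f\|_{\ell_2(\alpha)}^2:=\sum_{\psi,j,k}4^{j\alpha}|\langle f,\psi_{j,k}\rangle|^2 .$$

Let $A_\alpha,B_\alpha$ be the best constants in the Bernstein and Jackson inequalities

$$A_\alpha|f|_\alpha\le\|T_\Psi^*f\|_{\ell_2(\alpha)}\le B_\alpha|f|_\alpha,\qquad f\in L_2(\mathbb R^n).\tag{1}$$

The *condition number* of order $\alpha$ is $\kappa_\alpha(\Psi):=B_\alpha/A_\alpha\in[1,\infty]$.

We also measure stability in $L_p$. Let $S_\Psi c:=\sum_{\psi,k}c(\psi,k)\psi_{0,k}$ be the synthesis operator of one level, and set

$$\lambda_p(\Psi):=A_0^{-2}\,\|S_\Psi S_\Psi^*\|_{L_p\to L_p}.$$

For an orthonormal basis this is the $L_p$ norm of the projection onto one wavelet level. Since $\lambda_p=\lambda_{p'}$ for conjugate exponents, we assume $1\le p<2$, and write

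$$\theta:=\tfrac1\pi\arcsin\left(\tfrac2p-1\right)\in(0,\tfrac12].$$

Our main conclusions are the following. They hold for every $n$ and every $M\ge M_0$, where $M_0$ and the implied constants depend only on $\alpha>0$ and $p$.

(A) Over wavelet Riesz bases,

$$\inf\{\kappa_\alpha:\ \kappa_0\le2,\ \mathrm{vol}(\Psi)\le M\}\approx(1+n/\log M)^{\alpha/2}.$$

(B) Over orthonormal wavelet bases,

$$\inf\{\kappa_\alpha:\ \lambda_p\le M\}\approx(1+n/\log M)^{\alpha\theta}.$$

Thus, for bases with dimension-free constants, exponential growth of the supports is unavoidable. The base of the exponential can still be brought arbitrarily close to 1. Table I lists some cases.

TABLE I. ORDER OF THE LEAST $\kappa_\alpha$ FOR LARGE $n$ (HERE $0<\delta\le1$).

| constraint | $M=M_0$ | $M=n$ | $M=e^{\delta n}$ |
|---|---|---|---|
| $\mathrm{vol}\le M$, $\kappa_0\le2$ | $n^{\alpha/2}$ | $(n/\log n)^{\alpha/2}$ | $\delta^{-\alpha/2}$ |
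| orthonormal, $\lambda_\infty\le M$ | $n^{\alpha/2}$ | $(n/\log n)^{\alpha/2}$ | $\delta^{-\alpha/2}$ |
| orthonormal, $\lambda_4\le M$ | $n^{\alpha/6}$ | $(n/\log n)^{\alpha/6}$ | $\delta^{-\alpha/6}$ |

The closest earlier work is [1]–[3], which gives upper bounds on localness at a prescribed grade. The angle $\pi\theta$ comes from a different subject. It governs the multipliers of the Ornstein–Uhlenbeck operator [5], [6], and Carbonaro and Dragičević [4] proved that it suffices for every symmetric contraction semigroup. We use their theorem in our construction. Our lower bound combines an averaging argument of Chui and Shi [7], a dimension count in the spirit of Landau [8], and tests on complex Gaussians as in [9]. Other borrowed ideas are credited where they appear.

We normalize $\widehat f(\xi):=\int f(x)e^{-i\xi\cdot x}dx$, and call $\operatorname{supp}\widehat f$ the spectrum of $f$. We put $Df:=2^{n/2}f(2\cdot)$. The Fourier multiplier with symbol $u$ is $u(\partial)$, and $[u]_p$ is its norm on $L_p$. This norm is submultiplicative and invariant under dilation and conjugation, and $\|u\|_\infty\le[u]_p=[u]_{p'}\le[u]_1$. The unit ball of $\mathbb R^n$ has volume at most $(2\pi e/n)^{n/2}$. The letters $c,C$ denote positive constants independent of $n$.

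Section II introduces the orthonormal systems. Section III states the three theorems that give (A) and (B), and Section IV gives examples. The proofs are in Appendices I–III.

## II. The orthonormal systems introduced

Fix $p$ and integers $s\ge1$ and $n\ge N\ge2s+2$. Constants depend only on $s$ and $p$. Put

$$r:=\sqrt n\,(N/n)^\theta,\qquad t(\xi):=|\xi|^2/r^2 .$$

One level of our basis will essentially occupy the frequencies between $r$ and $\sqrt n$. We first build a redundant pyramid, and then absorb its redundancy into an orthonormal family of frequency about $\sqrt n$.

### A. Three ingredients

The first ingredient is a pair of filters. We write $h_j:=h(2^{-j}\cdot)$ and $g_j:=g(2^{-j}\cdot)$.

*Lemma 1:* There are a constant $R\ge1$ and functions $h,g\in C^\infty(\mathbb R^n)$, with $g$ real and $|h|^2+g^2=1$, such that:

(i) $(h,g)=(1,0)$ near the origin, and $(h,g)=(0,1)$ for $|\xi|\ge R\sqrt n$.

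(ii) $|g(\xi)|\le(C|\xi|/r)^N$ and $|h(\xi)|\le(Cr/|\xi|)^N$.

(iii) The symbols

$$\mu:=g_{-1}\prod_{i\ge0}h_i,\qquad \mu_{-1}:=-\overline{h_{-1}},\qquad \mu_j:=g_{-1}h_0\cdots h_{j-1}g_j\quad(j\ge0)$$

satisfy $[\mu]_p+[t\mu]_p+[\mu/t]_p+\sum_{j\ge-1}[\mu_j]_p\le C^N$.

The second is a sampling set. Let $PW_j$ be the space of $L_2$ functions with spectrum in $\{|\xi|\le2^jR\sqrt n\}$.

*Lemma 2:* There is a $\mathbb Z^n$-periodic set $\Lambda$ with $\rho\le C^n$ points per unit cube, $\rho$ divisible by $2^n-1$, such that every $f\in PW_0$ satisfies

$$\rho^{-1/2}\|f|_\Lambda\|_{\ell_2}=\|f\|_2,\qquad \rho^{-1/q}\|f|_\Lambda\|_{\ell_q}\le C\|f\|_q\quad(q=p,p').$$

Let $\mathcal E_j:=\ell_2(2^{-j}\Lambda)$ and $\mathcal E:=\bigoplus_j\mathcal E_j$. Let $Z_j:L_2\to\mathcal E_j$ project onto $PW_j$, sample on $2^{-j}\Lambda$, and multiply by $(2^{jn}\rho)^{-1/2}$. It is isometric on $PW_j$. For any sequence $c$ attached to level $j$ we use the norm

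$$\|c\|_{(q)}:=(2^{jn}\rho)^{1/2-1/q}\|c\|_{\ell_q}.$$

The third ingredient is a family of smooth functions that behave like normalized indicators of disjoint sets of volume $1/\rho$. Put $\rho':=2^n\rho/(2^n-1)$.

*Lemma 3:* For some power $L$ of 2 there are $\rho'L^n$ Schwartz functions with compact spectrum whose $L\mathbb Z^n$-shifts are orthonormal, and whose synthesis operator $J$ has the following properties.

(i) The operators $J_j:=D^jJ$ have mutually orthogonal ranges. The range of $J$ has spectrum in $\{\sqrt n\le|\xi_1|\le C\sqrt n\}$.

(ii) $|Jc|_\alpha\le Cn^{\alpha/2}\|c\|_{\ell_2}$ for $|\alpha|\le s$.

(iii) $\|Jc\|_q+n^{-1}\|\Delta Jc\|_q+\sqrt n\,\|\partial_1^{-1}Jc\|_q\le C\|c\|_{(q)}$ for $1\le q\le\infty$.

We denote the domain of $J_j$ by $\mathcal E_j'$, and attach it to level $j$.

### B. The pyramid

Set $\mu_j:=0$ for $j<-1$. For $c\in\mathcal E_0$ define $Wc:=(f,(e_j)_j)\in L_2\oplus\mathcal E$ by

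$$f:=\mu(\partial)Z_0^*c,\qquad e_j:=\delta_{j0}\,c+Z_j(\mu_j-\delta_{j0})(\partial)Z_0^*c.\tag{2}$$

Extend $W$ to the other levels by dilation. This is a unitary completion of a pyramid of Burt–Adelson type [10].

To see that $W:\mathcal E\to L_2\oplus\mathcal E$ is unitary, split $\mathcal E_j=\ker Z_j^*\oplus Z_jPW_j$. On the kernels $W$ is the identity. Identify the other summands with $PW_j$, and take Fourier transforms. Fix $\xi\ne0$, and let $j_0$ be the least $j$ with $|\xi|<2^jR\sqrt n$. At $\xi$, formula (2) maps the input values $(d_j)_{j\ge j_0}$ to the output values by

$$c_{j_0}=d_{j_0},\qquad\begin{pmatrix}c_{j+1}\\ e_j\end{pmatrix}=\begin{pmatrix}h_j&g_j\\ g_j&-\overline{h_j}\end{pmatrix}\begin{pmatrix}c_j\\ d_{j+1}\end{pmatrix},\qquad \widehat f(\xi)=\lim_jc_j .$$

These matrices are unitary, and equal $\operatorname{diag}(1,-1)$ for all large $j$. Hence the map at $\xi$ is unitary, and so is $W$.

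### C. Absorbing the redundancy

We next define a unitary map $Y_0:\mathcal E'_{-1}\oplus\mathcal E_0\to\mathcal E_0'$. In one period cell of $2L\mathbb Z^n$, the numbers of indices of these three spaces are $\rho'L^n$ times $1$, $2^n-1$ and $2^n$. Group them periodically into blocks of these sizes.

In a block, partition the $2^n$ target indices into sets $I_{-1},I_0,\dots,I_{n-1}$, with $\#I_{-1}=1$ and $\#I_i=2^i$ for $i\ge0$. Identify the indices from $\mathcal E_0$ with $I_0\cup\dots\cup I_{n-1}$. Let $v_i$ be the $\ell_2$-normalized indicator of $I_i$, and let $v_n$ be the coordinate vector from $\mathcal E'_{-1}$. Put

$$Y_0v_i:=v_{i-1},\qquad 0\le i\le n,$$

and let $Y_0$ fix the vectors of $\mathcal E_0$ that have mean zero on each $I_i$.

For $0\le i\le n$ we have $\|v_i\|_{(q)}=(2^{-i}\rho)^{1/2-1/q}$, and $v_{-1}$ has the same norm as $v_0$. Averaging over the sets $I_i$ is a contraction. Therefore

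$$\|Y_0(a,e)\|_{(q)}\le4\big(\|a\|_{(q)}+\|e\|_{(q)}\big),\qquad1\le q\le\infty.\tag{3}$$

Define $Y_j$ by dilation. The following map $L_2\oplus\mathcal E\to L_2$ is then unitary:

$$Y(f,e):=f-\sum_jJ_jJ_j^*f+\sum_jJ_jY_j(J_{j-1}^*f,\,e_j).\tag{4}$$

So $U:=YW:\mathcal E\to L_2$ is unitary, and it turns the shift of levels into $D$.

The symbol $\mu$ is smooth and has compact support in $\mathbb R^n\setminus0$. The symbols $\mu_j-\delta_{j0}$ are smooth and supported in $\{|\xi|\le R\sqrt n\}$, and only finitely many are nonzero. Consequently, for $c\in\mathcal E_0$ only a fixed finite set of levels occurs in (2) and (4). Hence $U$ commutes on $\mathcal E_0$ with the shifts by $2^m\mathbb Z^n$, for some $m$. The coordinate vectors $\delta_x\in\mathcal E_0$ therefore give the mother wavelets

$$\Psi:=\{D^mU\delta_x:\ x\in\Lambda\cap[0,2^m)^n\}\tag{5}$$

of an orthonormal basis $X(\Psi)$. They are Schwartz functions with compact spectrum in $\mathbb R^n\setminus0$.

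## III. Performance analysis

### A. The limits of every wavelet basis

*Theorem 1:* Let $\alpha>0$ and $1\le p<2$. Every Riesz basis $X(\Psi)$ of $L_2(\mathbb R^n)$ satisfies

$$\kappa_0\kappa_\alpha\ge c(\alpha,p)\left(\frac n{\log(2+\lambda_p(\Psi))}\right)^{\alpha\theta},\tag{6}$$

$$\kappa_0\kappa_\alpha\ge c(\alpha)\left(\frac n{\log(2+\kappa_0^2\,\mathrm{vol}(\Psi))}\right)^{\alpha/2}.\tag{7}$$

The number of mother wavelets is arbitrary, and the dual basis need not be a wavelet system.

### B. Bases that reach the limits

*Theorem 2:* Let $s\ge1$ be an integer and $1\le p<2$. There is $C=C(s,p)$ with the following property. For every $n$ and every $M\ge C$ there is an orthonormal basis $X(\Psi)$ of $L_2(\mathbb R^n)$ such that

$$\lambda_p(\Psi)\le\|S_\Psi\|_{\ell_p\to L_p}\|S_\Psi\|_{\ell_{p'}\to L_{p'}}\le M,$$

$$\kappa_\alpha(\Psi)\le C(1+n/\log M)^{|\alpha|\theta},\qquad|\alpha|\le s.$$

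The mother wavelets are Schwartz functions with compact spectrum in $\mathbb R^n\setminus0$.

When $p=1$, these wavelets can be thinned out to small supports.

*Theorem 3:* Let $s\ge1$ be an integer and $0<\varepsilon\le1$. There is $C=C(s,\varepsilon)$ with the following property. For every $n$ and every $M\ge C$ there is a Riesz basis $X(\Psi)$ of $L_2(\mathbb R^n)$, with compactly supported piecewise-constant mother wavelets, such that

$$\mathrm{vol}(\Psi)\le M,\qquad\kappa_0\le1+\varepsilon,\qquad\kappa_\alpha\le C(1+n/\log M)^{\alpha/2}\quad(0\le\alpha\le s).$$

Since $\kappa_\alpha\ge1$, Theorems 1–3 prove (A) and (B).

## IV. Examples

**Polynomially local bases.** Consider Riesz bases with $\mathrm{vol}(\Psi)$ bounded by a fixed polynomial in $n\ge2$, such as those of [2] quoted above. Either $\kappa_0>n^\alpha$, or the logarithm in (7) is $O(\log n)$. In both cases $\kappa_0\kappa_\alpha\ge c(n/\log n)^{\alpha/2}$, for each $\alpha>0$.

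**Well-conditioned bases.** Suppose that $\kappa_0$ and one $\kappa_\alpha$, $\alpha>0$, are bounded along a sequence of Riesz bases with $n\to\infty$. Then $\mathrm{vol}(\Psi)$ grows exponentially, and so does $\lambda_p$ for every $p\ne2$. For an orthonormal basis, $\lambda_p$ is at most the unconditional constant in $L_p$. Thus orthonormal wavelet bases cannot have dimension-free constants both in a Sobolev space and in $L_p$, $p\neq2$. This contrasts with the Littlewood–Paley theory of the heat semigroup [11].

**Discussion.** Theorem 1 concerns bases, so it does not apply to the slightly redundant L-CAMP frames themselves. Theorems 2 and 3 are existence results. Their mother wavelets are complex-valued and far more numerous than $2^n-1$, the supports in Theorem 3 are scattered sets, and no fast algorithm is claimed. Sharpness in (B) is proved for $\lambda_p$, not for the larger unconditional constant. □

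## Appendix I. Proof of Theorem 1

Multiply $\Psi$ by a scalar so that $A_0=1$ and $B_0=\kappa_0$. We may assume that $K:=\kappa_0\kappa_\alpha$ is finite. Put

$$G:=\sum_{\psi\in\Psi}|\widehat\psi|^2,\qquad r_0:=B_\alpha^{-1/\alpha},\qquad r_1:=(\kappa_0/A_\alpha)^{1/\alpha},$$

so that $r_1/r_0=K^{1/\alpha}$.

*Step 1: averaging.* The average of the conjugates of $S_\Psi S_\Psi^*$ by the translations $x\in[0,1]^n$ is $G(\partial)$. Also $\|\psi\|_2\le\kappa_0$. Hence

$$[G]_p\le\lambda_p(\Psi),\qquad[G]_1\le\sum_\psi\|\psi\|_1^2\le\kappa_0^2\,\mathrm{vol}(\Psi).$$

It therefore suffices to prove (6) with $\lambda_p$ replaced by $M:=\max\{1,[G]_p\}$, assumed finite. The case $p=1$ then gives (7).

Let $\widehat f$ be bounded and supported in a compact annulus $\Omega\not\ni0$. The function

$$s_j(x):=\sum_{\psi,k}|\langle f(\cdot-x),\psi_{j,k}\rangle|^2$$

is $2^{-j}\mathbb Z^n$-periodic, with mean $(2\pi)^{-n}\int|\widehat f|^2G(2^{-j}\cdot)$. For $j\le0$, apply Parseval's identity and then Cauchy–Schwarz to the $O(2^{-jn})$ terms of the periodization. This gives $\sup s_j=O(\int_{2^{-j}\Omega}G)$, which is summable in $j$.

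Now apply (1) to $f(\cdot-x)$, average over $x\in[0,2^m]^n$, and let $m\to\infty$. Since $f$ is arbitrary, almost everywhere

$$\sum_jG(2^{-j}\xi)\ge1,\qquad\sum_j4^{j\alpha}G(2^{-j}\xi)\le B_\alpha^2|\xi|^{2\alpha}.$$

For $|\xi|\le r_0$, the terms $j\ge1$ of the first sum contribute at most $4^{-\alpha}$. Thus

$$\sum_{i\ge0}G(2^i\xi)\ge1-4^{-\alpha}\qquad\text{for a.e. }|\xi|\le r_0.\tag{8}$$

*Step 2: counting the mother wavelets.* Let $\psi^d$ be the element of the dual basis that corresponds to $\psi_{0,0}$. Every finite combination $f$ of integer shifts of the $\psi^d$ is orthogonal to all levels $j\ge1$. Therefore

$$A_\alpha|f|_\alpha\le\|T^*_\Psi f\|_{\ell_2(\alpha)}\le\|T^*_\Psi f\|_{\ell_2(0)}\le\kappa_0\|f\|_2 .$$

Here $\widehat f=\sum_\psi\tau_\psi\widehat{\psi^d}$ with arbitrary trigonometric polynomials $\tau_\psi$. So, for a.e. $\xi$, every $v$ in the span of the vectors $(\widehat{\psi^d}(\xi+2\pi l))_{l\in\mathbb Z^n}$ satisfies

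$$\sum_l|\xi+2\pi l|^{2\alpha}|v_l|^2\le r_1^{2\alpha}\sum_l|v_l|^2 .$$

Such a $v$ is zero if it vanishes at all $l$ with $|\xi+2\pi l|\le r_1$. The spanning vectors are linearly independent, since they are biorthogonal to the corresponding vectors of $\Psi$. Hence $\#\Psi\le\#\{l:|\xi+2\pi l|\le r_1\}$. Integration over $[0,2\pi]^n$ yields

$$\int G\le(2\pi)^n\kappa_0^2\,\#\Psi\le\kappa_0^2\,(2\pi e\,r_1^2/n)^{n/2}.\tag{9}$$

*Step 3: analytic continuation.* For $\operatorname{Re}w>0$ define

$$F(w):=(\pi w)^{-n/2}\int G(\xi)e^{-|\xi|^2/w}d\xi .$$

We claim that $|F|\le M$ in the sector $|\arg w|<\pi\theta$. If $p=1$, then $G$ is the transform of a measure $\nu$ of total variation at most $M$, and $F(w)=\int e^{-w|x|^2/4}d\nu(x)$.

If $p>1$, let $\gamma_a(x):=e^{-a|x|^2}$, and take $a=u(1/p+i\tau)$ and $b=u(1/p'-i\tau)$, with $u>0$ and $\tau\in\mathbb R$. Direct computation gives

$$\|\gamma_a\|_p\|\gamma_b\|_{p'}=(\pi/u)^{n/2},\qquad\Big|\int\gamma_b\,G(\partial)\gamma_a\Big|=(\pi/u)^{n/2}|F(w)|,$$

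where

$$w=\frac{4ab}u=4u\Big(\frac1{pp'}+\tau^2+i\tau\Big(1-\frac2p\Big)\Big).$$

The extreme arguments of $w$ occur at $\tau^2=1/(pp')$, and equal $\pm\arcsin(2/p-1)$. The claim follows.

By (9) we also have

$$|F(w)|\le e^{-n}(w_1/|w|)^{n/2},\qquad w_1:=2e^3\kappa_0^{4/n}r_1^2/n.\tag{10}$$

Put $\beta:=1/(2\theta)\ge1$. The map $z=(w/w_1)^\beta$ takes the sector onto the right half-plane. At $z\in(0,1]$, the set $\{iy:|y|\ge1\}$ has harmonic measure $\frac2\pi\arctan z\ge z/2$. The two-constants theorem gives

$$F(w)\le M\exp\big(-\tfrac n2(w/w_1)^\beta\big),\qquad0<w\le w_1.\tag{11}$$

*Step 4: conclusion.* Let $w_0:=r_0^2/n\le w_1$. The Gaussian probability density that defines $F(w_0)$ has second moment $r_0^2/2$, so it gives mass at least $1/2$ to $\{|\xi|\le r_0\}$. By (8),

$$\sum_{i\ge0}F(4^iw_0)\ge(1-4^{-\alpha})/2 .$$

Put $x:=\frac n2(w_0/w_1)^\beta\le n$. If $x\ge1$, then (10) and (11) bound this sum by

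$$M\sum_{i\ge0}e^{-4^ix}+2e^{-n}\le4Me^{-x}.$$

In all cases, therefore, $x\le C(\alpha)\log(2+M)$. Inserting the values of $w_0$ and $w_1$, we get

$$K\kappa_0^{2\alpha/n}\ge c(\alpha,p)\big(n/\log(2+M)\big)^{\alpha\theta}.$$

If $\kappa_0\le n^\alpha$, then $\kappa_0^{2\alpha/n}\le e^{\alpha^2}$ and we are done. Otherwise $K>n^\alpha$, and the assertion is immediate. □

## Appendix II. Proofs of Lemmas 1–3 and Theorem 2

We use two published results. The first is [4, Theorem 1], specialized to the heat semigroup and to smoothness order 2.

*Result 1 ([4]):* Let $1<p<2$. Let $v$ be analytic in $|\arg\tau|<\pi\theta$, with $|v|\le1$ there and at $0$. Suppose that its boundary values satisfy $|(\tau\partial_\tau)^lv|\le1$ for $l=1,2$. Then $[v(|\xi|^2)]_p\le C(p)$ in every dimension.

The second follows from symmetrization and the contraction principle [12, Lemma 6.3 and Theorem 4.12].

*Result 2 ([12]):* Let $\mathcal H$ be a separable real Hilbert space of continuous functions on $[0,1]^n$, with point evaluations of norm at most $b$. For $1\le q<\infty$ and independent uniform points $x_1,\dots,x_m$,

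$$\mathbb E\sup_{\|f\|_{\mathcal H}\le1}\Big|\frac1m\sum_i|f(x_i)|^q-\int|f|^q\Big|\le\frac{4qb^q}{\sqrt m}.$$

We also need a cutoff. Let $\sigma$ be the convolution of the indicator of $\{|\xi|\le\frac32\sqrt n\}$ with the $n$-fold tensor power of a fixed smooth probability density supported in $(-\frac12,\frac12)$. Then $0\le\sigma\le1$, $\sigma=1$ for $|\xi|\le\sqrt n$, and $\sigma=0$ for $|\xi|\ge2\sqrt n$. Its derivatives of order at most 2 in each variable are bounded by $C^n$. Put

$$\omega_j:=\sigma(2^{-j}\cdot)-\sigma(2^{1-j}\cdot).$$

### Proof of Lemma 1

Let $\beta:=1/(2\theta)$, $\zeta:=t^\beta$, and $\mathbb H:=\{\operatorname{Re}z>-\frac12\}$.

*Step 1: a multiplier bound.* If $u$ is analytic on $\mathbb H$ and $|u(z)|\le|1+z|^{-5}$, then

$$[u(\zeta)]_p+[t\,u(\zeta)]_p+[(u(\zeta)-u(0))/t]_p\le C.\tag{12}$$

For $p>1$ this follows from Result 1. Indeed, the boundary rays correspond to imaginary $z$, where Cauchy's estimates give $|u'|+|u''|\le C|1+z|^{-5}$, and $\beta\ge1$.

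For $p=1$ we have $\zeta=t$. Laplace inversion on the line $\operatorname{Re}z=-\frac14$ writes $u(z)$ and $zu(z)$ in the form $\int_0^\infty e^{-\tau z}w(\tau)d\tau$, with $|w(\tau)|\le Ce^{-\tau/4}$. Integration by parts does the same for $(u(z)-u(0))/z$. Since $[e^{-\tau t}]_1=1$, (12) follows.

*Step 2: analytic filters.* We start from the Deslauriers–Dubuc polynomial (see [13])

$$P(x):=\sum_{i=N}^{2N-1}\binom{2N-1}i\sin^{2i}x\,\cos^{2(2N-1-i)}x .$$

For real $x$ it satisfies $0\le P\le1$, $P\le(2\sin x)^{2N}$ and $1-P\le\frac12(2\cos x)^{2N}$. The Fejér–Riesz lemma gives a trigonometric polynomial $V$ of degree at most $8N$, with $V(0)=1$ and $|V|^2=1-P^2$ on $\mathbb R$. In particular $|V|\le|2\cos x|^N$ there. Define

$$y(z):=\frac{e^{-z}}{(1+z)^3},\qquad H:=V\big(\tfrac\pi2(1-y)\big),\qquad\Gamma:=P\big(\tfrac\pi2(1-y)\big).$$

Off the real axis, a trigonometric polynomial of degree at most $8N$ exceeds its real maximum by a factor of at most $e^{8N|\operatorname{Im}x|}$. Apply this to $V$, $V/\cos^N$, $P/\sin^{2N}$ and $(1-P)/\cos^{2N}$. With $|z|_*:=\min\{1,|z|\}$, we obtain on $\mathbb H$

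$$|H|\le e^{CN|z|_*},\quad|H|+|1-\Gamma|\le(C|y|)^N,\quad|\Gamma|\le(C|z|_*)^N,\quad|1-H|\le C^N|z|_* .\tag{13}$$

The last bound uses the Schwarz lemma.

Any product of factors $H(4^{-i\beta}z)$ with distinct $i\ge0$ is bounded by $C^N$ on $\mathbb H$. Indeed, the factors whose argument exceeds a suitable constant in modulus are bounded by 1, and the moduli of the other arguments have bounded sum. If the factor $H(z)$ is present, it supplies in addition the decay $|1+z|^{-6}$.

Write $H_i:=H(4^{-i\beta}\zeta)$ and $\Gamma_i:=\Gamma(4^{-i\beta}\zeta)$. Apply (12) to these products and to $1-\Gamma$. For $a\in\{0,1\}$ and $j\ge0$ this gives

$$[t^aH_0\cdots H_j]_p+[t^{-a}\Gamma_0]_p+4^j[H_0\cdots H_j\Gamma_{j+1}]_p\le C^N.\tag{14}$$

*Step 3: truncation.* For $A\subset\{1,\dots,n\}$ let $\partial_A:=\prod_{i\in A}\partial_i$. Cauchy–Schwarz with the weight $\prod_i(1+x_i^2)$ shows that $[u]_1\le\max_A\|\partial_Au\|_2$.

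Suppose that $v$ is analytic and bounded by $\eta$ on the discs $|\tau-\tau_0|\le c\tau_0$, $\tau_0\in4^j[n/4,4n]$. Then

$$[v(|\xi|^2)\,\omega_j]_1\le C^n\eta.\tag{15}$$

To check this, dilate to $j=0$ and use $\partial_Av(|\xi|^2)=2^{\#A}v^{(\#A)}(|\xi|^2)\prod_{i\in A}\xi_i$. For $l\le n$ we have $|v^{(l)}|\le\eta\,l!\,(4/cn)^l\le C^n\eta$. On $\operatorname{supp}\omega_0$, which has volume at most $C^n$, we have $\prod_{i\in A}|\xi_i|\le e^{|\xi|^2/2}\le e^{2n}$.

Take $c$ small. On these discs, $t=\tau/r^2$ and $\zeta=t^\beta$ satisfy $\operatorname{Re}\zeta\approx|\zeta|\approx4^{j\beta}n/N$. So (13) yields there

$$(|t|+|t|^{-1})(|H_0|+|1-\Gamma_0|)\le C^ne^{-c4^jn}\qquad(j\ge1),$$

$$(1+|t|)|1-H_0|+(1+|t|^{-1})|\Gamma_0|\le C^n4^j\qquad(j\le0).$$

For an integer $\nu\ge1$ put $\sigma^-:=\sigma(2^{\nu n}\cdot)$, $\sigma^+:=\sigma(2^{-\nu}\cdot)$, and

$$h^\flat:=\sigma^-+(\sigma^+-\sigma^-)H_0,\qquad g^\flat:=1-\sigma^++(\sigma^+-\sigma^-)\Gamma_0 .$$

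Sum (15) over $j\le-\nu n$ and over $j>\nu$. For $a\in\{0,1\}$, and with $C$ independent of $\nu$, we get

$$[t^a(h^\flat-H_0)]_p+[t^{-a}(g^\flat-\Gamma_0)]_p\le C^n2^{-\nu n}.\tag{16}$$

Hence $e:=|h^\flat|^2+(g^\flat)^2-1$ satisfies $[e]_p\le C^n2^{-\nu n}$, which is at most $\frac12$ for large $\nu$. Define

$$(h,g):=(1+e)^{-1/2}(h^\flat,g^\flat).$$

By the binomial series, (16) holds for $(h,g)$ as well, with a larger $C$.

*Step 4: verification.* Property (i) holds with $R=2^{\nu+1}$. For $|\xi|\le r$ we have $|g|\le\sqrt2|\Gamma_0|$, and for $|\xi|\ge r$ we have $|h|\le\sqrt2|H_0|$. Together with (13) and $|h|,|g|\le1$, this proves (ii).

On $\operatorname{supp}h_0$ we have $(h_i,g_i)=(1,0)$ for $i>I:=\nu n+\nu+1$. So $\mu=g_{-1}h_0\cdots h_I$, and $\mu_j=0$ for $j>I$. Consider the products $t^ah_0\cdots h_I$ and $h_0\cdots h_{j-1}g_j$, $j\le I$. Write each factor as its analytic model plus an error, attach $t^a$ to the first factor, and expand.

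A term with $l$ errors contains at most $l+1$ runs of consecutive model factors. Each run has norm at most $C^n$, by (14) and dilation. Thus each product differs from its model by at most

$$C^n\big((1+C^n2^{-\nu n})^{I+1}-1\big).$$

For a large $\nu$, independent of $n$, this is at most $1/(I+1)$. Since also $[h_{-1}]_p+[t^{-a}g_{-1}]_p\le C^N$, property (iii) follows from (14). □

### Proof of Lemma 2

We use random cosets of a rank-one lattice. The use of random points to discretize $L_q$ norms is classical; see [14].

At most $C^n$ vectors $l\in\mathbb Z^n$ have $|l|\le R\sqrt n$. Choose a prime $\nu\le C^n$ larger than their number. The nonzero ones remain nonzero modulo $\nu$. A union bound gives $z\in\mathbb Z^n$ with $l\cdot z\not\equiv0\pmod\nu$ for all of them. The lattice dual to $\Lambda_0:=\mathbb Z^n+\mathbb Zz/\nu$ then has no nonzero vector of length at most $R\sqrt n$. By Parseval's identity,

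$$\nu^{-1}\sum_{y\in x+\Lambda_0}|f(y)|^2=\|f\|_2^2,\qquad f\in PW_0,\ x\in\mathbb R^n .$$

Let $\Lambda:=\bigcup_{i=1}^m(x_i+\Lambda_0)$, with independent uniform $x_i\in[0,1]^n$. Almost surely $\rho=m\nu$, and the $L_2$ identity holds.

The case $q=\infty$ is trivial, and for finite $q$ it suffices to treat real $f$. Let $\mathcal H$ be the tensor power of the Sobolev space $W_2^1(0,1)$, so that $\|f\|_{\mathcal H}^2=\sum_A\|\partial_Af\|_{L_2([0,1]^n)}^2$. Its point evaluations have norm at most $C^n$. Apply Result 2 to the points $x_i+y$ modulo $\mathbb Z^n$, and average over $y\in\Lambda_0/\mathbb Z^n$. For some choice of the $x_i$, all $f\in\mathcal H$, and each finite $q\in\{p,p'\}$, we obtain

$$\rho^{-1}\sum_{x\in\Lambda\cap[0,1)^n}|f(x)|^q\le\int_{[0,1]^n}|f|^q+C^nm^{-1/2}\|f\|_{\mathcal H}^q.\tag{17}$$

If $f\in PW_0$, then $f=f*\phi$, where $\widehat\phi=\sigma(\cdot/R)$. Integrating by parts twice in each variable gives $|\partial_A\phi(x)|\le C^n\prod_i(1+x_i^2)^{-1}$. By Young's inequality,

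$$\sum_{k\in\mathbb Z^n}\|f(\cdot+k)\|_{\mathcal H}^q\le C^n\|f\|_q^q .$$

Sum (17) over the shifts of $f$. It remains to take for $m$ a sufficiently large multiple of $2^n-1$, which can be done with $m\le C^n$. □

### Proof of Lemma 3

We use a smooth form of the random ball partitions behind the "spherical cubes" of [15].

Let $d:=n-1$, and let $a\in[\sqrt n,2\sqrt n)$ be a power of 2. Let $B\subset\mathbb R^d$ be the centered ball of volume $|B|=a/(64\rho')$. Since $\rho'\le C^n$, its radius $b$ is at least $c\sqrt n$.

Choose $4\rho'L^d/a$ independent uniform points in $[0,L)^d$, and extend them periodically to a family $(x_i)$. Its density is $1/(16|B|)$. Fix a smooth $\eta:\mathbb R\to[0,1]$ that equals 0 on $(-\infty,1]$ and 1 on $[2,\infty)$. Put

$$w_i(x):=\Big(\frac b{|x-x_i|}\Big)^{2d},\qquad u_i:=\eta(w_i)\Big(1-\eta\Big(2\sum_{l\ne i}w_l\Big)\Big).$$

The $u_i$ are smooth. If $u_i(x)\ne0$, then $w_i(x)>1>\sum_{l\ne i}w_l(x)$. So the sets $\{u_i\ne0\}\subset x_i+B$ are disjoint.

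We have $\int\min\{w_l,1\}=2|B|$. Given $x_i$ and $x\in x_i+B$, the expectation of $\sum_{l\ne i}\min\{w_l(x),1\}$ is therefore at most $\frac18+o(1)$ as $L\to\infty$. Hence $\sum_{l\ne i}w_l(x)\le\frac12$ with probability at least $\frac34-o(1)$. The set $\{w_i\ge2\}$ has volume $|B|/\sqrt2$. So, for large $L$, the expected volume of $\{u_i=1\}$ is at least $|B|/2$.

That volume never exceeds $|B|$, so it is at least $|B|/4$ with probability at least $\frac13$. Fix a configuration in which this happens for at least a quarter of the indices. Retain exactly $\rho'L^d/a$ of these per period.

Let $|\nabla^m\cdot|$ denote the Euclidean norm of the tensor of $m$th derivatives. Where $w_l\le2$ we have $|x-x_l|\ge c\sqrt n$. Differentiating $w_l$ as a function of $|x-x_l|^2$, we find there

$$|\nabla^mw_l|\le Cn^{m/2}w_l\quad(m\le s),\qquad|\Delta w_l|\le Cn\,w_l .$$

The first factor of $u_i$ varies only where $w_i\le2$, and the second only where $\sum_{l\ne i}w_l\le1$. The chain rule gives $|\nabla^mu_i|\le Cn^{m/2}$ and $|\Delta u_i|\le Cn$. By disjointness, the synthesis operator $J'$ of the retained orthonormal functions $u_i/\|u_i\|_2$ satisfies

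$$n^{-m/2}\|\nabla^mJ'c\|_q+n^{-1}\|\Delta J'c\|_q\le C|B|^{1/q-1/2}\|c\|_{\ell_q},\qquad0\le m\le s.\tag{18}$$

Convolve these functions with a nonnegative Schwartz approximate identity that has compact spectrum. This preserves (18). As the approximate identity concentrates, the Gram matrix tends to the identity in operator norm on $\ell_1$ and on $\ell_\infty$. Orthonormalizing by its inverse square root therefore preserves (18) up to a factor 2. The matrix is periodic with a smooth symbol, so the new functions are Schwartz and have compact spectrum.

Finally, take their tensor products with $a^{1/2}\psi_{\rm M}(ax_1-l)$, $l\in\mathbb Z$. Here $\psi_{\rm M}$ is Meyer's orthonormal Schwartz wavelet, with spectrum in $\{2\pi/3\le|\xi_1|\le8\pi/3\}$ [13]. There are now $\rho'L^n$ functions per period, and (i) holds because of the first factor. Since $|B|/a\approx1/\rho$, (18) gives (iii), and also (ii) for $\alpha=0$ and $\alpha=s$. Hölder's inequality gives (ii) for $0<\alpha<s$, and (i) gives it for $\alpha<0$. □

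### Proof of Theorem 2

For $n<2s+2$ the tensor-product Meyer basis suffices, once $C$ is large. Otherwise we use (5). The factor $D^m$ there changes neither $\kappa_\alpha$ nor the product of the two synthesis norms, so we estimate $U$.

*The $L_q$ bounds.* Let $q\in\{p,p'\}$, and let $c\in\mathcal E_0$ be finitely supported with $\|c\|_{(q)}=1$. If $u$ is supported in $\{|\xi|\le R\sqrt n\}$, then Lemma 2 and duality give $\|u(\partial)Z_0^*c\|_q\le C[u]_p$. The function sampled by $Z_j$ in (2) lies in $PW_j$. Lemmas 1 and 2 thus yield

$$\|f\|_q+r^{-2}\|\Delta f\|_q+r^2\|\Delta^{-1}f\|_q+\sum_j\|e_j\|_{(q)}\le C^N .$$

From $(1+t)^{-1}=\int_0^\infty e^{-\tau}e^{-\tau t}d\tau$ and $[\xi_1e^{-\tau t}]_1=r/\sqrt{\pi\tau}$ we get $[\xi_1/(1+t)]_1\le r$. Hence $\|\partial_1f\|_q\le C^Nr$. By Lemma 3(iii) and duality,

$$\|J_j^*f\|_{(q)}\le C^N\min\Big\{\Big(\frac{2^j\sqrt n}r\Big)^2,\ \frac r{2^j\sqrt n}\Big\}.$$

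The minimum has a bounded sum over $j\in\mathbb Z$. Now (3), (4) and Lemma 3(iii) give $\|Uc\|_q\le C^N$. The powers of $\rho$ for $q=p$ and $q=p'$ cancel, so

$$\|S_\Psi\|_{\ell_p\to L_p}\|S_\Psi\|_{\ell_{p'}\to L_{p'}}\le C_1^N,\qquad C_1=C_1(s,p)\ge2.\tag{19}$$

*The Sobolev bounds.* Let $|\alpha|\le s$. Since $|h|,|g|\le1$ and $N\ge2s+2$, Lemma 1(ii) implies

$$|\mu(\xi)|\le C\min\{|\xi|/r,\ r/|\xi|\}^{s+1},\qquad|\mu_j|\le|h_0g_j|\le C2^{-j(s+1)}\quad(j\ge1).$$

Let $c\in\mathcal E$ and $Wc=(f,e)$. Cauchy–Schwarz over the levels gives $|f|_\alpha\le Cr^\alpha\|c\|_{\ell_2(\alpha)}$. Young's inequality over the levels gives $\|e\|_{\ell_2(\alpha)}\le C\|c\|_{\ell_2(\alpha)}$.

The spectra of the ranges of the $J_j$ have bounded overlap. So Lemma 3(ii) gives

$$\Big|\sum_jJ_ja_j\Big|_\alpha\le Cn^{\alpha/2}\|a\|_{\ell_2(\alpha)},\qquad\|(J_j^*f)_j\|_{\ell_2(\alpha)}\le Cn^{-\alpha/2}|f|_\alpha,$$

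where the second bound is dual to the first with $-\alpha$. Inserting these in (4), we obtain

$$|Uc|_\alpha\le C(r^\alpha+n^{\alpha/2})\|c\|_{\ell_2(\alpha)}.$$

Since $U$ is unitary, this bounds $1/A_\alpha$. The same estimate with $-\alpha$ bounds $B_\alpha$, by duality. Therefore

$$\kappa_\alpha\le C(\sqrt n/r)^{|\alpha|}=C(n/N)^{|\alpha|\theta}.$$

For $M\ge C_1^{2s+2}$, choose $N:=\min\{n,\lfloor\log M/\log C_1\rfloor\}$ and use (19). □

## Appendix III. Proof of Theorem 3

Put $\delta:=\varepsilon/3$, $\gamma:=\delta/5$ and $M_1:=\gamma^2M/4$. For $M$ large we have $\log M_1\ge\frac12\log M$. Take $\Psi$ from Theorem 2, with $p=1$ and with $M_1$ in place of $M$. Integration over the unit cube shows that $\sum_\psi\|\psi\|_1\le\|S_\Psi\|_{\ell_\infty\to L_\infty}$. Also $\|\psi\|_1\le\|S_\Psi\|_{\ell_1\to L_1}$. Thus

$$\sum_\psi\|\psi\|_1^2\le M_1 .$$

For any finite family $\Phi$, let $B_\alpha(\Phi)$ be its upper constant in (1). This is subadditive in $\Phi$. We shall find step functions $\Psi'=(\psi')_{\psi\in\Psi}$ with $\mathrm{vol}(\Psi')\le M$ and

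$$B_\alpha(\Psi'-\Psi)\le\delta A_\alpha(\Psi),\qquad\alpha\in\{0,s\}.\tag{20}$$

This suffices. Indeed, $T^*_{\Psi'}=(I+\mathbf N)T^*_\Psi$, where $\mathbf N:=T^*_{\Psi'-\Psi}T_\Psi$ has norm at most $\delta$ on $\ell_2(0)$ and on $\ell_2(s)$. By interpolation the same holds on $\ell_2(\alpha)$ for $0\le\alpha\le s$. The Neumann series shows that $X(\Psi')$ is a Riesz basis, and that

$$\kappa_\alpha(\Psi')\le\frac{1+\delta}{1-\delta}\,\kappa_\alpha(\Psi)\le(1+\varepsilon)\kappa_\alpha(\Psi).$$

Below, the constants in $\lesssim$ may depend on $n$ and on the functions already chosen.

*Step 1: step functions.* Let $\|\phi\|_\square:=\sum_k\|\phi\|_{L_2(k+[0,1)^n)}$. Then $\sum_k|\langle f,\phi_{0,k}\rangle|^2\le\|\phi\|_\square^2\|f\|_2^2$. Level $j$ of the system generated by $\omega_i(\partial)\phi$ sees only the frequencies $|\xi|\approx2^{i+j}\sqrt n$. Hence

$$B_\alpha(\phi)\lesssim\sum_i2^{-i\alpha}\|\omega_i(\partial)\phi\|_\square.\tag{21}$$

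Suppose that $\phi$ annihilates the polynomials of degree at most $s$, and that

$$\|(1+|\cdot|)^{s+1}\phi\|_\square\lesssim1,\qquad\|\phi-\phi(\cdot-x)\|_\square\lesssim|x|^{1/2}.\tag{22}$$

Use Taylor's formula for the kernel of $\omega_i(\partial)$ when $i\le0$, and its zero mean when $i>0$. This gives

$$\|\omega_i(\partial)\phi\|_\square\lesssim\min\{2^{i(s+1)},\ 2^{-i/2},\ \|\phi\|_\square\}.\tag{23}$$

In particular, $B_s(\phi)<\infty$ for every compactly supported dyadic step function with these vanishing moments.

Average $\psi\in\Psi$ over the dyadic cubes of side $2^{-\nu}$, and restrict the result to $[-\nu,\nu]^n$. Restore the vanishing moments of degree at most $s$ by adding a combination of fixed dyadic step functions; its coefficients tend to zero as $\nu\to\infty$. Call the outcome $u_\psi$.

The differences $\psi-u_\psi$ satisfy (22) uniformly in $\nu$, because their sup norms and variations on the unit cubes decay rapidly, uniformly in $\nu$. They also tend to zero in $\|\cdot\|_\square$. By (21), (23) and dominated convergence, we can fix $\nu$ so that

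$$\sum_\psi\|u_\psi\|_1^2\le2M_1,\qquad B_\alpha\big((\psi-u_\psi)_\psi\big)\le\tfrac\delta2A_\alpha(\Psi)\quad(\alpha=0,s).\tag{24}$$

We may assume that each $u_\psi$ is constant on the dyadic cubes of side $2^{-\nu}$.

*Step 2: thinning.* For $u=u_\psi$, set $d(x):=0$ where $u(x)=0$, and elsewhere

$$d(x):=\max\Big\{0,\Big\lfloor\log_2\frac{\gamma^2}{\|u\|_1|u(x)|}\Big\rfloor\Big\}.$$

Let $d_*$ be the largest value of $d$ over all $\psi$ and $x$. Let $\mathsf r_l(x):=(-1)^{\lfloor2^lx_1\rfloor}$ be the Rademacher functions. Assign a distinct integer $l(\psi,Q,i)>\nu$ to each triple consisting of $\psi\in\Psi$, a unit lattice cube $Q$ that meets $\operatorname{supp}u_\psi$, and $i\in\{1,\dots,d_*\}$.

Take an integer $m$ larger than all these labels. Let $\mathsf R_i$ be the product of the $s+1$ functions $\mathsf r_l$ with

$$m+(d_*-i)(s+1)<l\le m+(d_*-i+1)(s+1).$$

On $Q$ put $\epsilon_i:=\mathsf r_{l(\psi,Q,i)}\mathsf R_i$, and define

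$$\psi':=u\prod_{i=1}^{d}(1+\epsilon_i).$$

On each dyadic cube of side $2^{-\nu}$, the $\epsilon_i$ are independent signs. Hence

$$\mathrm{vol}(\operatorname{supp}\psi')=\int_{u\ne0}2^{-d}\le2\|u\|_1^2/\gamma^2 .$$

By (24), $\mathrm{vol}(\Psi')\le4M_1/\gamma^2=M$.

*Step 3: the error in $L_2$.* Write $\psi'-u=\sum_iv_{\psi,i}$, where

$$v_{\psi,i}:=u\,1_{\{d\ge i\}}\,\epsilon_i\prod_{i<i'\le d}(1+\epsilon_{i'}),\qquad\|v_{\psi,i}\|_2^2=\int_{d\ge i}|u|^22^{d-i}\le2^{-i}\gamma^2 .$$

For fixed $i$, the wavelet system generated by $(v_{\psi,i})_\psi$ is orthogonal. As functions of $x_1$, its generators all lie in the Haar detail space determined by the finest factor of $\mathsf R_i$, so different levels are orthogonal. Two different elements of level 0 carry different labels on each unit cube. Their product on that cube is a Rademacher function times a function independent of the corresponding binary digit, so it has integral zero. Therefore

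$$B_0\big((\psi'-u_\psi)_\psi\big)\le\gamma\sum_{i\ge1}2^{-i/2}\le\delta/2 .$$

*Step 4: the error of order $s$.* On each dyadic cube of side $2^{-m}$, the function $\psi'-u$ is a combination of nonempty products of the $\mathsf R_i$, with coefficients bounded by $\|u\|_\infty$. Rescaled to the unit cube, these products form a finite family $\Phi$ that does not depend on $m$.

Each member of $\Phi$ is a product of at least $s+1$ distinct Rademacher functions. By Prouhet's classical observation, it annihilates the polynomials of degree at most $s$. So $B_s(\Phi)<\infty$, by Step 1. Cauchy–Schwarz on each unit cube gives, uniformly in $m$,

$$B_s\big((\psi'-u_\psi)_\psi\big)\lesssim2^{-ms}B_s(\Phi).$$

For large $m$ this is at most $\delta A_s(\Psi)/2$. Together with (24) and Step 3, this proves (20). □
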